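# CVaR Optimization Beyond the Observed Tail in Recurrent MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing sample bounds for optimizing the conditional value-at-risk (CVaR) of the total cost in an MDP grow polynomially in $1/\tau$, where $\tau=1-\alpha$ is the tail probability. We show that this growth disappears, down to an accuracy that we determine, when the system recovers from rare transitions.

We consider finite discounted MDPs with a simulator, costs in $[0,1]$, $S$ states, $A$ actions and horizon $H=1/(1-\gamma)$. We assume that every policy reaches the initial state from every state in expected time at most a known $t$. Transition probabilities may be arbitrarily small. For $t\le\varepsilon\le H$, our algorithm uses $\tilde O\big(SA(tH^2/\varepsilon^2+t^2H/\varepsilon)\big)$ transitions, a number independent of $\tau$. For every $\tau$, it returns a policy whose CVaR is within $O(\varepsilon+t\log(1/\tau))$ of the global optimum. With $\tilde O\big(tH^2(1+\log(1/\tau))/\varepsilon^2\big)$ further transitions, it solves the CVaR-constrained problem to the same accuracy in both objective and constraint.

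For $S\ge4$, $A\ge2$ and $t\ge5$, we show that the term $t\log(1/\tau)$ is sharp up to a constant: any accuracy between $t$ and a small multiple of $\min\{t\log(1/\tau),H\}$ requires $\Omega(SAH/\sqrt\tau)$ transitions. We also give a weaker guarantee, polylogarithmic in $1/\tau$, for CVaR minimization under bounded diameter alone.

## 1 Introduction

The CVaR of a loss is its mean over the worst $\tau$-fraction of outcomes. In safety applications $\tau$ may be so small that no simulated trajectory ever falls in this fraction. Chow and Ghavamzadeh [6] proposed policy gradient and actor-critic algorithms for minimizing the expected loss of a Markov decision process (MDP) under a CVaR constraint. Their analysis is local and asymptotic. Among the questions they left open are how to obtain finite-time bounds, and how to generate enough samples from the tail. We ask whether samples from the tail are needed at all.

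Most work on small $\tau$ changes the sampling distribution. Tamar et al. [14] and Greenberg et al. [9] use importance sampling. Bourigault et al. [4] allocate simulator calls to evaluate one policy at a fixed tail level. The published guarantees that we know for the CVaR of the total loss are polynomial in $1/\tau$. Wang et al. [15] prove a regret lower bound proportional to $\tau^{-1/2}$ for unrestricted MDPs. Chávez and Li [5] give a simulator bound $\tilde O(SAT^4L^2/\varepsilon^2)$ for $T$ stages, where the Lipschitz constant $L$ equals $1/\tau$ for CVaR. Deng et al. [7] remove $\tau$ for a different, nested criterion, at the price of the inverse of the smallest nonzero transition probability.

For the expected loss, fast mixing or a small bias span improves the sample complexity from $SAH^3/\varepsilon^2$ [2] to order $SAtH^2/\varepsilon^2$, with $t$ the mixing time or span [16, 17]. Outside control, Huang et al. [10] find that tail estimates for i.i.d. sums are far less sensitive to missing input data when the inputs are light-tailed.

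In this paper, we show that under a recurrence assumption CVaR can be optimized at the risk-neutral sample rate, up to an additive error of order $t\log(1/\tau)$. A transition that the learner has never seen can start a costly excursion, and at level $\tau$ that excursion lasts about $t\log(1/\tau)$ steps. Our upper bound shows that this is the whole price of not seeing the tail, and our lower bound shows that it must be paid.

The main idea is to move the statistical error into the budget variable of the augmented MDP of [3, 6]. We modify the empirical Bellman update so that it lies between two *exact* Bellman updates in which the budget occasionally jumps. The total jump has an exponential tail, so its effect on CVaR is logarithmic in $1/\tau$. The modification is modeled on the artificial viscosity of the Lax–Friedrichs scheme [11]. To obtain the sharp rate, we combine it with variance-reduced value iteration [13], the total variance argument [2], and chaining [8].

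## 2 Preliminaries

An MDP has $S$ states, $A$ actions, an initial state $x^0$ and a discount factor $\gamma$. Taking action $a$ in state $x$ produces a cost $C\in[0,1]$ and a next state $x'$ from an unknown joint law. A *simulator* returns an independent draw $(C,x')$ for any requested pair $(x,a)$. Policies $\mu$ may be randomized and history-dependent. The loss is $D=\sum_{k\ge0}\gamma^kC_k\in[0,H]$, and $m=\min_\mu\mathbb E^\mu D$. We write
$$\tau=1-\alpha,\qquad \ell=\log(1/\tau).$$
The notation $O(\cdot)$ hides absolute constants. The notation $\tilde O(\cdot)$ also hides powers of $\log(2SAH/\delta)$, where $\delta$ is the failure probability. **Neither hides any dependence on $\tau$.**

By Rockafellar and Uryasev [12],
$$\mathrm{CVaR}_\alpha(Z)=\min_\nu\big\{\nu+\mathbb E(Z-\nu)^+/\tau\big\},\tag{1}$$
and the minimum is attained at $\nu=\mathrm{VaR}_\alpha(Z)$. Hence, for $\nu=\mathrm{VaR}_\alpha(Z)+\mathrm{VaR}_\alpha(Z')$,
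$$\nu+\mathbb E(Z+Z'-\nu)^+/\tau\le\mathrm{CVaR}_\alpha(Z)+\mathrm{CVaR}_\alpha(Z').\tag{2}$$
In particular, CVaR is subadditive. Rounding $\nu$ up increases the left side of (2) by at most the amount of rounding. We also use the exponential moment bound [1]
$$\mathrm{CVaR}_\alpha(Z)\le\theta^{-1}\big(\log\mathbb Ee^{\theta Z}+\ell\big),\qquad\theta>0.\tag{3}$$

## 3 CVaR Optimization from Samples

We study two problems. The first, for $\lambda\in[0,1]$, is
$$\min_\mu\ (1-\lambda)\,\mathbb E^\mu D+\lambda\,\mathrm{CVaR}^\mu_\alpha(D).\tag{4}$$
The second is the problem of [6], which we assume to be feasible:
$$\min_\mu\ \mathbb E^\mu D\qquad\text{subject to}\qquad\mathrm{CVaR}^\mu_\alpha(D)\le\beta.\tag{5}$$
A policy solves (4) *to accuracy* $\varepsilon$ if it is within $\varepsilon$ of the optimum over all policies. It solves (5) to accuracy $\varepsilon$ if its expected loss exceeds the optimum by at most $\varepsilon$ and its CVaR is at most $\beta+\varepsilon$.

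Each result uses one of the following assumptions, with a known integer $1\le t\le H$.

**(A1)** *For any two states $x$ and $y$, some policy reaches $x$ from $y$ in expected time at most $t$.*

**(A2)** *From every state and under every policy, the first time $k\ge1$ with $x_k=x^0$ has expectation at most $t$.*

The expectations in (A2) are uniformly bounded whenever every deterministic stationary policy induces an irreducible chain. Thus (A2) is a quantitative counterpart of the irreducibility assumption in [6]. Neither assumption bounds the transition probabilities from below or requires a loss density.

Risk still matters under these assumptions. Consider one state, so that $t=1$, with a choice between a fair $0/1$ cost and the sure cost $1/2+1/H$. For large $H$ and every $\alpha\ge1/2$, the risk-neutral optimum is worse than the sure cost by $\Omega(\sqrt H)$ in CVaR.

Section 4 presents the main idea in its simplest form, under (A1). Section 5 obtains the sharp result under (A2), and Section 6 gives the lower bounds.

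## 4 A Step-based Algorithm

Fix $\varepsilon\in[1,H]$ and set
$$K=\lceil H\log(2H/\varepsilon)\rceil,\qquad d=2t\lceil\log_2(tK/\tau)\rceil,\qquad p=\frac{\varepsilon}{(d+1)K}.$$
Let $\bar c_k$ be $\gamma^kC_k$ rounded down to a multiple of $1/K$. The algorithm tracks a number $z$ that represents the loss so far minus $\nu$. At time $k$, $z$ ranges over the multiples of $1/K$ in $[-3H-2k(d+1),\,2k(d+1)]$.

**Algorithm 1.** Set $V_K(x,z)=z^+$. For $k=K-1,\dots,0$:

1. For each $z$, let $V^{\max}$ and $V^{\min}$ be the extreme values of $V_{k+1}(y,z+c)$ over all states $y$ and all multiples $c\in[0,1]$ of $1/K$.
2. With $\hat{\mathbb E}$ the average over a fresh batch of draws from $(x,a)$, put
$$Q_k(x,z,a)=(1-p)\,\hat{\mathbb E}\,V_{k+1}(x',z+\bar c_k)+p\,\frac{V^{\max}+V^{\min}}2 .$$
3. Put $R_k(x,z)=\min_aQ_k(x,z,a)$ and
$$V_k(x,z)=\max\Big\{R_k(x,z),\ \max_{y,\ z'\le z-d}R_k(y,z')\Big\}.$$

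Choose the grid point $\nu\in[0,3H]$ that minimizes $\nu+V_0(x^0,-\nu)/\tau$. The returned policy starts with $z_0=-\nu$ and acts greedily with respect to $Q_k$. It updates $z_{k+1}=z_k+\bar c_k-(d+1)\xi_k$, where the $\xi_k$ are its own independent Bernoulli$(p)$ coins. After time $K$ it acts arbitrarily.

**Theorem 1.** *Assume (A1), and fix $\alpha\in(0,1)$ and $\varepsilon\in[1,H]$. With $\tilde O\big(t^2H^3(1+\ell)^3/\varepsilon^2\big)$ draws per state-action pair, Algorithm 1 minimizes CVaR to accuracy $O\big(\varepsilon+t\log^2(2H/\tau)\big)$ with probability at least $1-\delta$.*

The proof is in Appendix A.

## 5 A Block-based Algorithm

Algorithm 1 draws fresh data at each step, and its jumps grow with $\ell$. Under (A2) we can avoid both losses. Let $t\le\varepsilon\le H$, and redefine $K$ and $p$ by
$$\sigma=12t,\quad \eta=\frac{\varepsilon}{2000H\log(H/\varepsilon)},\quad K=\Big\lceil2\sigma\log\frac{48}\eta\Big\rceil,\quad I=\Big\lceil\frac Ht\log\frac H\varepsilon\Big\rceil,\quad p=4\eta .$$
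We may assume that $\varepsilon/H$ is below a small absolute constant, since otherwise every policy has accuracy $O(\varepsilon)$. Then $K\le H/2$, $\sigma\le H/4$ and $4\varepsilon\le H$.

### 5.1 Blocks and the Augmented State

A *block* starts at $x^0$ and ends at the first time $T\ge t$ with $x_T=x^0$. Its cost is $B=\sum_{k<T}\gamma^kC_k$.

The algorithm records an outcome $(\bar T,\bar B)$ for each block. If $T\le K$, then $\bar T=T$, and $\bar B$ is $B$ with each term rounded down to a multiple of $\eta t/K$. If $T>K$, then $(\bar T,\bar B)=(t,0)$. In both cases,
$$\big|\bar B+\gamma^{\bar T}y-B-\gamma^Ty\big|\le\eta t+T\,\mathbf 1\{T>K\}\qquad\text{for all }y\in[0,H].\tag{6}$$

As in [3, 6], a budget $s$ is updated to $s'=(s-\bar B)/\gamma^{\bar T}$. Since $\gamma^K\ge1/2$,
$$|s'-s|\le4\bar T\qquad\text{for }s\in[-H,2H].\tag{7}$$
Let $\mathcal G$ be the grid on $[-H,2H]$ with spacing $H/\lceil H/(\eta t)\rceil$. It contains both endpoints and $0$.

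### 5.2 Solving All One-Block Problems from One Batch

Let $\mathcal F$ be the class of functions
$$f(\bar T,\bar B)=\gamma^{\bar T}g(s')+\chi\,(1-\gamma^{\bar T})H/\sigma,$$
where $s\in\mathcal G$, $|\chi|\le1$, and $g$ is nonincreasing with $|g(y)|\le e^{|y-s|/(4\sigma)}$.

**Lemma 2.** *Assume (A2). There is a solver that uses $\tilde O(t/\eta^2+t^2/\eta)$ draws per pair and has the following property with probability at least $1-\delta$. For every $f\in\mathcal F$, it returns a number $U(f)$ and a one-block policy $\mu_f$ such that*
$$\mathbb E^{\mu_f}f-\eta\le U(f)\le\min_\mu\mathbb E^\mu f+\eta .$$

By scaling, the solver handles $f\in M\mathcal F$ with error $\eta M$. Since the guarantee is uniform, $f$ may depend on the same data.

### 5.3 The Budget Recursion

Let $h(z)=h_+z^+-h_-(-z)^+$ with $h_+,h_-\ge0$. Let $J$ be exponentially distributed with mean $4\sigma$.

**Algorithm 2.**

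1. *Risk-neutral phase.* Put $m_0=0$. For $i=1,\dots,I$, let $m_i$ be
$$m_{i-1}+U\big(\bar B-(1-\gamma^{\bar T})m_{i-1}\big)$$
clipped to $[0,H]$. Put $\hat m=m_I$. Let $\mu^\circ$ play the corresponding block policies in the order $I,\dots,1$ and then act arbitrarily.

2. Put $\Psi_0(s)=h(\hat m-s)$. Repeat steps 3 and 4 for $i=1,\dots,I$.

3. For each $u\in\mathcal G$, put $\Psi^\pm=\mathbb E\,\Psi_{i-1}(u\mp J)$ and $f=\gamma^{\bar T}\Psi_{i-1}(u')-\Psi_{i-1}(u)$, where $u'$ is the updated budget. Set
$$Q_i(u)=(1-p)\big(\Psi_{i-1}(u)+U(f)\big)+p\,\frac{\Psi^++\Psi^-}2 .\tag{8}$$

4. For $s\in[-H,2H]$, let $\Psi_i(s)$ be $\min_{u\in\mathcal G,\,u\le s}Q_i(u)$ clipped to $[\Psi_0(2H),\Psi_0(-H)]$. For other $s$, let $\Psi_i(s)=\Psi_0(s)$.

Each $\Psi_i$ is nonincreasing. The solver is called with scale $M=4\sigma$ in step 1 and with scale $M=\Psi^+-\Psi^-+\sigma|\Psi_{i-1}(u)|/H$ in step 3.

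The policy $\mu_{i,s}$ equals $\mu^\circ$ if $i=0$, if $s\notin[-H,2H]$, or if the upper clip in step 4 is active. Otherwise, let $u$ be the minimizer in step 4. With probability $p$, the policy draws $J$ and immediately follows $\mu_{i-1,u+J}$. With probability $1-p$, it plays $\mu_f$ for one block and then follows $\mu_{i-1,u'}$.

We call a random variable $\Xi\ge0$, defined jointly with a trajectory, a *small perturbation* if
$$\mathbb E\,e^{\Xi/(192t)}\le e^{11\varepsilon/(192t)}.$$
By Jensen's inequality and (3), it satisfies
$$\mathbb E\,\Xi\le11\varepsilon,\qquad\mathrm{CVaR}_\alpha(\Xi)\le\varepsilon_\alpha:=11\varepsilon+192\,t\ell .\tag{9}$$

**Proposition 3.** *On the event of Lemma 2, $|\hat m-m|\le2\varepsilon$. Moreover, for every $h$ as above, every $s\in[-H,2H]$ and every policy $\mu$, there are small perturbations $\Xi$ and $\Xi'$ with*
$$\mathbb E^{\mu_{I,s}}h(D-\Xi'-s)\ \le\ \Psi_I(s)\ \le\ \mathbb E^\mu h(D+\Xi-s).$$
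*The joint law of $(D,\Xi)$ on the right does not depend on $h$ or $s$.*

There is no additive error outside $h$. Such an error would be divided by $\tau$ in (1).

### 5.4 Guarantees

**Theorem 4.** *Assume (A2) and $t\le\varepsilon\le H$. Draw*
$$n=\tilde O\Big(\frac{tH^2}{\varepsilon^2}+\frac{t^2H}{\varepsilon}\Big)$$
*transitions from each state-action pair. With probability at least $1-\delta$, simultaneously for all $\alpha\in(0,1)$ and $\lambda\in[0,1]$, Algorithm 2 yields a policy that solves (4) to accuracy $O(\varepsilon+t\ell)$.*

**Theorem 5.** *Under the same assumptions, fix $\alpha$ and a feasible $\beta$. With the data of Theorem 4 and $\tilde O\big(tH^2(1+\ell)/\varepsilon^2\big)$ further transitions in total, one can solve (5) to accuracy $O(\varepsilon+t\ell)$ with probability at least $1-\delta$.*

The proofs are in Appendix B. Theorem 5 needs no Slater condition. Both procedures use a number of arithmetic operations and elementary function evaluations that is polynomial in $S$, $A$, $H$ and $\log(1/\delta)$.

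## 6 Lower Bounds

Fix $S$, $A$, $H$, $t$ and $\alpha$. Let $N^*(\varepsilon)$ be the smallest number of simulator calls with which some learner solves (5) to accuracy $\varepsilon$, with probability at least $0.95$, for every MDP satisfying (A2) and every feasible $\beta$. The learner may choose its calls adaptively and may return any policy.

**Theorem 6.** *There is an absolute constant $c>0$ such that the following hold for $S\ge4$, $A\ge2$, $t\ge5$ and $t\le\varepsilon\le cH$.*

*(i) $N^*(\varepsilon)+H\ge c\,SA\,tH^2/\varepsilon^2$, even when the constraint is vacuous.*

*(ii) If $\varepsilon\le c\,t\ell$, then*
$$N^*(\varepsilon)\ \ge\ c\,\frac{SAH}{\tau}\,e^{-85\varepsilon/t}\ \ge\ c\,\frac{SAH}{\sqrt\tau}.$$
*The same bound holds for unconstrained CVaR minimization.*

The proof is in Appendix C. Together, Theorems 5 and 6 locate a transition at $\varepsilon\asymp t\ell$. Suppose that $S\ge4$, $A\ge2$, $t\ge5$ and $\ell\le SA$. For suitable absolute constants $c_1$ and $c_2$,
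$$N^*(\varepsilon)=\tilde\Theta\Big(\frac{SA\,tH^2}{\varepsilon^2}\Big)\qquad\text{when}\qquad c_1t(1+\ell)\le\varepsilon\le c_2\min\Big\{\frac Ht,\sqrt{SAtH}\Big\}.$$
In this range the CVaR constraint changes the risk-neutral sample complexity by at most logarithmic factors that do not involve $\tau$. Below a constant multiple of $t\ell$, every rule for allocating simulator calls pays a power of $1/\tau$.

## 7 Conclusions and Future Work

We showed that in recurrent MDPs with a simulator, globally near-optimal CVaR policies can be learned at tail levels far beyond those represented in the data. The extrapolation costs an additive error of order $t\log(1/\tau)$, and this order is unavoidable.

Our algorithms are tabular, and our results do not analyze the gradient methods of [6]. Open questions include: **1)** finding the exact sample complexity below the transition, **2)** removing the term $t^2H/\varepsilon$, **3)** obtaining the sharp rate under (A1) or under a mixing-time bound, and **4)** using the update (8) with function approximation.

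## References

[1] A. Ahmadi-Javid. Entropic value-at-risk: a new coherent risk measure. *J. Optim. Theory Appl.*, 2012.

[2] M. G. Azar, R. Munos, and H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

[3] N. Bäuerle and J. Ott. Markov decision processes with average-value-at-risk criteria. *Math. Methods Oper. Res.*, 2011.

[4] P. Bourigault, X. Ji, M. Zimmer, R. Tutunov, and H. Bou-Ammar. Tail-influence sampling for CVaR policy evaluation. arXiv:2609.38096, 2026.

[5] C. Chávez and Y. Li. Sample complexity for Markov decision processes and stochastic optimal control with static risk measures. arXiv:2604.04795, 2026.

[6] Y. Chow and M. Ghavamzadeh. Algorithms for CVaR optimization in MDPs. arXiv:1406.3339, 2014.

[7] Z. Deng, S. Khan, and S. Zou. Near-optimal sample complexity for iterated CVaR reinforcement learning with a generative model. arXiv:2503.08934, 2025.

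[8] R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1967.

[9] I. Greenberg, Y. Chow, M. Ghavamzadeh, and S. Mannor. Efficient risk-averse reinforcement learning. arXiv:2205.05138, 2022.

[10] Z. Huang, H. Lam, and Z. Liu. Propagation of input tail uncertainty in rare-event estimation: a light versus heavy tail dichotomy. Preprint, 2024.

[11] P. D. Lax. Weak solutions of nonlinear hyperbolic equations and their numerical computation. *Comm. Pure Appl. Math.*, 1954.

[12] R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *J. Banking and Finance*, 2002.

[13] A. Sidford, M. Wang, X. Wu, L. Yang, and Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.

[14] A. Tamar, Y. Glassner, and S. Mannor. Optimizing the CVaR via sampling. arXiv:1404.3862, 2014.

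[15] K. Wang, N. Kallus, and W. Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. arXiv:2302.03201, 2023.

[16] S. Wang, J. Blanchet, and P. Glynn. Optimal sample complexity of reinforcement learning for mixing discounted Markov decision processes. Preprint, 2023.

[17] M. Zurek and Y. Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. *NeurIPS*, 2024.

## A Technical Details of the Step-based Algorithm

We prove Theorem 1 with the parameters of Section 4. Let $\Xi_k=(d+1)\sum_{k\le j<K}\xi_j$. Since $\log\mathbb Ee^{\Xi_0/(d+1)}\le2pK$, inequality (3) gives
$$\mathrm{CVaR}_\alpha(\Xi_0)\le2\varepsilon+(d+1)\ell .$$
We may assume that this bound is at most $H$.

**Step 1 (One-step comparison).** The function $V_{k+1}$ is independent of the batch used at time $k$. Take batches of size $O(p^{-2}\log(2SAKd/\delta))$, which gives the stated total. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every empirical average is within $p(V^{\max}-V^{\min})/2$ of its expectation.

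By construction, $V_{k+1}(y,z')\le V_{k+1}(x,z)$ whenever $z'\le z-d$. Hence, for all $y$ and $c$,
$$V_{k+1}(y,z+c-d-1)\le V^{\min}\le V^{\max}\le V_{k+1}(y,z+c+d+1).$$
Combining these two facts gives
$$\mathbb EV_{k+1}\big(x',z+\bar c_k-(d+1)\xi_k\big)\le Q_k(x,z,a)\le\mathbb EV_{k+1}\big(x',z+\bar c_k+(d+1)\xi_k\big).\tag{10}$$

**Step 2 (The returned policy).** Since $V_k\ge R_k$, the left inequality in (10) makes $V_k(x_k,z_k)$ a supermartingale under the returned policy. Rounding and truncation change $D$ by at most $2\varepsilon$. Therefore
$$\mathbb E(D-2\varepsilon-\Xi_0-\nu)^+\le V_0(x^0,-\nu).$$

**Step 3 (An arbitrary policy).** Put $F_k(x,z)=\inf_\mu\mathbb E_x^\mu(z+\gamma^kD+\Xi_k)^+$, with $\Xi_k$ independent of the trajectory.

The stationary policy that minimizes the expected time $T$ to reach $x$ has $\mathbb ET\le t$ from every state. It therefore satisfies $\mathbb P(T>2tj)\le2^{-j}$ and $\mathbb E(T-d)^+\le\tau/K$. Traveling from $y$ to $x$ before following a given policy adds at most $T$ to that policy's loss. Thus
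$$F_k(y,z')\le F_k(x,z)+\tau/K\qquad\text{for }z'\le z-d.$$
With the right inequality in (10), backward induction now gives $V_k\le F_k+(K-k)\tau/K$.

**Step 4 (Conclusion).** Apply (2) to $D$ and $\Xi_0$ under an arbitrary policy, and round $\nu$ up to the grid. By Step 3, the minimum computed by the algorithm is at most
$$\inf_\mu\mathrm{CVaR}^\mu_\alpha(D)+\mathrm{CVaR}_\alpha(\Xi_0)+2.$$
By Step 2, (1) and subadditivity, the CVaR of the returned policy exceeds this minimum by at most $2\varepsilon+\mathrm{CVaR}_\alpha(\Xi_0)$. Finally, $d=O(t\log(2H/\tau))$. ∎

## B Technical Details of the Block-based Algorithm

### B.1 Block Lengths

By (A2) and Markov's inequality, any $2t$ consecutive steps contain a visit to $x^0$ with conditional probability at least $1/2$. The remaining length $R$ of a block is therefore stochastically dominated by $3t$ times a geometric variable of parameter $1/2$. This holds after any history and under any policy. It follows that
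$$\mathbb Ee^{R/\sigma}\le2,\qquad\mathbb E\sum_{j=1}^Re^{j/\sigma}\le2\sigma.\tag{11}$$
In particular, $\mathbb E[e^{T/(2\sigma)};T>K]\le2e^{-K/(2\sigma)}\le\eta/24$. Hence
$$\mathbb E[T;T>K]\le\eta t,\qquad\mathbb Ee^{T\mathbf 1\{T>K\}/(2\sigma)}\le1+\eta.\tag{12}$$
We also use $t/(2H)\le1-\gamma^t\le t/H$ and $\gamma^{tI}H\le\varepsilon$.

### B.2 Proof of Lemma 2

**Step 1 (Covering).** Let $b_j=2^{1-j}$ and $w_k=e^{k/\sigma}$. By (7), both $|g(s')|$ and $(1-\gamma^{\bar T})H/\sigma$ are at most $w_{\bar T}$.

Put $f_0=0$. For $j\ge1$, obtain $f_j$ from $f$ by rounding $\chi$ to a multiple of $b_j/2$ and $\operatorname{arsinh}g$ to a multiple of $b_j/4$, both toward zero. Then
$$|f-f_j|\le b_jw_{\bar T}\qquad\text{for all }j\ge0.$$
There are $\mathrm{poly}(H)$ recorded outcomes and grid points. For fixed $s$, the rounded $g$ is monotone in $s'$, and on the recorded outcomes its values lie in a fixed set of size $O(2^jK/\sigma)$. The sequence $(f_1,\dots,f_j)$ therefore belongs to a fixed set whose cardinality has logarithm $\tilde O(2^j)$. Let $\bar\jmath$ be the least index with $15b_{\bar\jmath}\le\eta$.

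**Step 2 (The solver).** A *node* is a triple $\omega=(k,x,z)$, where $k\le K$ is the time within the block and $z$ is the rounded cost so far. It is terminal if the block has ended or $k=K$. A terminal node determines the recorded outcome. If the block continues past time $K$, the policy acts arbitrarily.

For a function $Y$ on nodes, $PY(\omega,a)$ and $\operatorname{Var}Y(\omega,a)$ denote its mean and variance at the next node. At a node of time $k$ we write $w=w_k$ and $w^+=w_{k+1}$.

For each $j\le\bar\jmath$ and each state-action pair, draw one batch of size $n_1$, and one batch of size $n_2$ for each $k<K$. Denote the empirical operators by $\hat P_j$ and $\hat P_{j,k}$. Put $U_0=Q_0=0$ and $\Delta_j=U_j-U_{j-1}$. Set $U_j=f_j$ at terminal nodes, and compute backward in $k$
$$Q_j=\hat P_jU_{j-1}+\hat P_{j,k}\Delta_j,\qquad U_j=\min_aQ_j.$$
Return $U_{\bar\jmath}(0,x^0,0)$ and the policy that is greedy for $Q_{\bar\jmath}$. The error in round $j$ is
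$$e_j:=Q_j-PU_j=\sum_{1\le i<j}(\hat P_j-P)\Delta_i+(\hat P_{j,k}-P)\Delta_j.\tag{13}$$

**Step 3 (Concentration).** Fix $(f_1,\dots,f_i)$. In each term of (13), the values of $\Delta_i$ at time $k+1$ are independent of the batch that averages them. Apply Bernstein's inequality, with a union bound over nodes, actions, rounds and the sequences counted in Step 1. For some $L=\tilde O(1)$, with probability at least $1-\delta$, every term of (13) satisfies
$$|(\hat P-P)\Delta_i|\le\sqrt{\frac{2L\operatorname{Var}\Delta_i}{b_in'}}+\frac{2L\|\Delta_i\|}{b_in'}\tag{14}$$
for all $f\in\mathcal F$. Here $n'$ is the batch size, and $\|\cdot\|$ is the maximum absolute value over nodes of time $k+1$. We work on this event.

**Step 4 (The invariant and its consequences).** Let $V$ be the exact optimal value function for $f$, and let $\Gamma=PV-V\ge0$. Given a policy and a starting node, let $\langle Y\rangle$ be the expected sum of $Y$ over the steps until termination. Put $G=\langle\Gamma\rangle$, so that $\mathbb Ef=V+G$. We claim that, for all policies and starting nodes,
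$$\langle|e_j|\rangle\le b_jw+G/2.\tag{15}$$
This is trivial for $j=0$ and at terminal nodes. We first draw two consequences.

We have $U_j=\min_\mu\{\mathbb Ef_j+\langle e_j\rangle\}$, and $\mathbb E|f_j-f|\le2b_jw$ by (11). Suppose (15) holds at a node. Using the optimal policy gives $U_j\le V+3b_jw$. Using the greedy policy gives $U_j\ge V+G/2-3b_jw$. With $W_j=U_j-V$, we obtain
$$|W_j|\le3b_jw,\qquad G\le12b_jw\ \text{ for the greedy policy}.\tag{16}$$

Next, suppose (15) holds at all times after $k$. At those times put $Y=W_j+3b_jw\in[0,6b_jw]$ and $\Phi=Y^2/w$. Since $Q_j\ge U_j$, we have $PY-Y\ge-|e_j|-\Gamma$. The tangent inequality for the convex function $(y,w)\mapsto y^2/w$ then gives
$$\frac{\operatorname{Var}W_j}{w^+}\le P\Phi-\Phi+12b_j(|e_j|+\Gamma)+36b_j^2(w^+-w).$$
At time $k$ itself, use $\operatorname{Var}W_j/w^+\le P\Phi$. Summing from any node of time $k$, and applying (11) and (15), yields
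$$\Big\langle\frac{\operatorname{Var}W_j}{w^+}\Big\rangle\le144b_j^2w+12b_j\Big(2b_jw+\frac{3G}2\Big)\le168\,b_j(b_jw+G).\tag{17}$$

**Step 5 (Induction).** We prove (15) by induction on $j$, and within each round backward in $k$. For $1\le i\le j$ we have $\Delta_i=W_i-W_{i-1}$. By (16), $|\Delta_i|\le9b_iw$ after time $k$. By (17), from any node of time $k$,
$$\langle\operatorname{Var}\Delta_i/w^+\rangle\le1680\,b_i(b_iw+G).$$
For $0<\vartheta\le1/b_i$, the right side of (14) is at most
$$\frac{\vartheta\operatorname{Var}\Delta_i}{w^+}+\frac{19Lw^+}{\vartheta b_in'}.$$
Choose $\vartheta=qb_j/(1680b_i^2)$ with $q\in(0,1]$. Since $\langle w^+\rangle\le2\sigma w$, the $i$th term of (13) contributes to $\langle|e_j|\rangle$ at most
$$q(b_jw+G)+O\Big(\frac{\sigma Lb_i\,w}{q\,b_j\,n'}\Big).$$

Take $q=1/(4\bar\jmath)$ for $i<j$ and $q=1/4$ for $i=j$. The first parts then sum to at most $(b_jw+G)/2$. The second parts sum to at most $b_jw/2$ if $n_1$ and $n_2$ are large constant multiples of $\bar\jmath\sigma L/\eta^2$ and $\sigma L/\eta$, respectively. This proves (15).

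The guarantee follows from (16) at the root, where $w=1$. The number of draws per pair is $\bar\jmath(n_1+Kn_2)=\tilde O(t/\eta^2+t^2/\eta)$. ∎

### B.3 Proof of Proposition 3

**Step 1 (Risk-neutral phase).** The function in step 1 of Algorithm 2 lies in $4\sigma\mathcal F$. To see this, take $s=0$, $g(y)=-y/(4\sigma)$ and $\chi=-m_{i-1}/(4H)$.

By Lemma 2, (6) and (12), each block introduces an error of at most $4\sigma\eta+2\eta t=50\eta t$. The error from the remaining blocks is multiplied by at most $\gamma^t$. This applies both when we bound $m_i-m$ and when we bound the expected loss of the $i$-block policy minus $m_i$. Clipping to $[0,H]$ preserves both bounds. Since $50\eta t/(1-\gamma^t)+\gamma^{tI}H\le2\varepsilon$,
$$\mathbb E^{\mu^\circ}D-2\varepsilon\le\hat m\le m+2\varepsilon.\tag{18}$$

**Step 2 (One-block comparison).** Put $\kappa=\sigma/H\le1/4$ and $\varphi_\pm(y)=y\pm2\eta\kappa|y|$. Both maps are increasing and positively homogeneous, and both commute with $h$. The map $\varphi_+$ is convex and $\varphi_-$ is concave.

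Fix $u\in\mathcal G$. Write $\Psi=\Psi_{i-1}$, $\Omega=\Psi^+-\Psi^-$ and $M=\Omega+\kappa|\Psi(u)|$. Since $\Psi$ is nonincreasing and $\mathbb P(J\ge y)=e^{-y/(4\sigma)}$,
$$|\Psi(y)-\Psi(u)|\le\Omega\,e^{|y-u|/(4\sigma)}.$$
Hence
$$f=\gamma^{\bar T}\big(\Psi(u')-\Psi(u)\big)-(1-\gamma^{\bar T})\Psi(u)$$
belongs to $M\mathcal F$. It also satisfies $|f|\le Mw_{\bar T}$, so $|\mathbb Ef|\le2M$ under every policy. For an arbitrary $\mu$, define
$$Q^+=(1-p)\,\mathbb E^\mu\big[\gamma^{\bar T}\Psi(u')\big]+p\Psi^+,\qquad Q^-=(1-p)\,\mathbb E^{\mu_f}\big[\gamma^{\bar T}\Psi(u')\big]+p\Psi^-.$$
Lemma 2 and (8) give
$$Q^--\eta M+p\Omega/2\le Q_i(u)\le Q^++\eta M-p\Omega/2.$$
Also $|Q^\pm-\Psi(u)|\le2M$. Thus $M\le\Omega+\kappa|Q^\pm|+M/2$, that is, $M\le2\Omega+2\kappa|Q^\pm|$. Since $p=4\eta$, we conclude that
$$\varphi_-(Q^-)\le Q_i(u)\le\varphi_+(Q^+).\tag{19}$$

**Step 3 (The perturbation).** Put $\zeta=2\varepsilon(1-\gamma^t)$, so that $\zeta\ge\varepsilon t/H\ge2\eta t$. Let $\Xi_0=H$. To define $\Xi_i$, toss a fresh coin and set
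$$\Xi_i=\begin{cases}\zeta+J+\Xi_{i-1}&\text{with probability }p,\\ \zeta+T\mathbf 1\{T>K\}+\gamma^t\,\tilde\Xi_{i-1}&\text{with probability }1-p.\end{cases}$$
In the first case, $J$ is fresh and $\Xi_{i-1}$ is defined on the same trajectory. In the second, $\tilde\Xi_{i-1}$ is defined on the trajectory after the first block. A comparator $\mu$ does not see the coins or jumps. For $\mu_{i,s}$ we use the policy's own coins and jumps, and independent ones once it follows $\mu^\circ$. By induction, $\Xi_i\ge2\varepsilon$.

Let $\theta=1/(8\sigma)=1/(96t)$, so that $\mathbb Ee^{\theta J}=2$. Put
$$\Lambda_i=\theta\big(\gamma^{ti}H+4\varepsilon(1-\gamma^{ti})\big)\le\theta H.$$
We claim that $\mathbb Ee^{\theta\Xi_i}\le e^{\Lambda_i}$ under all these policies. This holds for $i=0$. For the inductive step, condition on the jump or on the first block, and use (12) and Jensen's inequality:
$$\mathbb Ee^{\theta\Xi_i}\le e^{\theta\zeta}\Big(2p\,e^{\Lambda_{i-1}}+(1+\eta)e^{\gamma^t\Lambda_{i-1}}\Big)\le\exp\big(\gamma^t\Lambda_{i-1}+\theta\zeta+17\eta\big).$$
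The second inequality uses $(1-\gamma^t)\Lambda_{i-1}\le\theta t\le\log2$. Since $17\eta\le\theta\zeta$, the last exponent is at most $\Lambda_i$. In particular,
$$\mathbb Ee^{\theta\Xi_I}\le e^{5\theta\varepsilon}.\tag{20}$$

**Step 4 (Iterating the comparison).** Let $h_i^\pm=\varphi_\pm^{\,i}\circ h$, where the power denotes iteration. These functions are nondecreasing and positively homogeneous. We show that, for all real $s$ and all $\mu$,
$$\mathbb E^{\mu_{i,s}}h_i^-(D-\Xi_i-s)\le\Psi_i(s)\le\mathbb E^\mu h_i^+(D+\Xi_i-s).\tag{21}$$
For $i=0$, this follows from $|D-\hat m|\le H$.

Suppose that $s\le-H$ or $s\ge2H$. Then $h$ is linear on the range of $D\pm2\varepsilon-s$. By (18), $\Xi_i\ge2\varepsilon$ and $h_i^-\le h\le h_i^+$,
$$\mathbb E^{\mu^\circ}h_i^-(D-\Xi_i-s)\le\Psi_0(s)\le\mathbb E^\mu h_i^+(D+\Xi_i-s).$$
This proves (21) outside $[-H,2H]$. Inside the interval, monotonicity in $s$ shows that the lower clip $\Psi_0(2H)$ satisfies the right inequality. It also shows that the upper clip $\Psi_0(-H)$ satisfies the left inequality with the policy $\mu^\circ$. It remains to treat the unclipped minimum.

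For the right inequality, let $u$ be the largest grid point with $u\le s$. Let $\tilde D$ be the loss after the first block, so that $D=B+\gamma^T\tilde D$. Apply the inductive hypothesis to the continuation of $\mu$. By homogeneity,
$$\mathbb E^\mu\big[\gamma^{\bar T}\Psi_{i-1}(u')\big]\le\mathbb E^\mu h_{i-1}^+\big(\bar B+\gamma^{\bar T}\tilde D+\gamma^{\bar T}\tilde\Xi_{i-1}-u\big).$$
By (6), $\bar T\ge t$ and $s-u\le\eta t$, the argument on the right is at most
$$D+\zeta+T\mathbf 1\{T>K\}+\gamma^t\tilde\Xi_{i-1}-s.$$
Similarly, $\Psi^+\le\mathbb E^\mu h_{i-1}^+(D+\zeta+J+\Xi_{i-1}-s)$. These are the two cases in the definition of $\Xi_i$, so
$$Q^+\le\mathbb E^\mu h_{i-1}^+(D+\Xi_i-s).$$
Now apply (19) and Jensen's inequality for $\varphi_+$.

For the left inequality, let $u\le s$ be the minimizer used by $\mu_{i,s}$. Apply the inductive hypothesis at $u'$ and at $u+J$. Using (6) in the other direction gives
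$$Q^-\ge\mathbb E^{\mu_{i,s}}h_{i-1}^-(D-\Xi_i-u)\ge\mathbb E^{\mu_{i,s}}h_{i-1}^-(D-\Xi_i-s).$$
Apply (19) and Jensen's inequality for $\varphi_-$. This proves (21).

**Step 5 (Conclusion).** Since $2\eta\kappa I\le\varepsilon/(40H)$, we have $|\varphi_\pm^{\,I}(y)-y|\le\varepsilon|y|/(2H)$. For $s\in[-H,2H]$ and $y=D\pm\Xi_I-s$, this is at most $\varepsilon+\Xi_I$. Because $\varphi_\pm$ commutes with $h$, (21) gives the proposition with the perturbation $2\Xi_I+\varepsilon$. This perturbation is small by (20). Under a comparator, its construction involves neither $h$ nor $s$. ∎

### B.4 Proof of Theorem 4

We may assume that $\varepsilon_\alpha\le H$. Run Algorithm 2 with $h(z)=(1-\lambda)z+\lambda z^+/\tau$. Choose $\nu\in\mathcal G$ minimizing $\nu+\Psi_I(\nu)$, and return $\mu_{I,\nu}$.

Let $\rho$ be the objective in (4). It is subadditive, and $\rho(Z)=\min_\nu\{\nu+\mathbb Eh(Z-\nu)\}$. By Proposition 3 and (9), the objective of the returned policy is at most $\nu+\Psi_I(\nu)+\varepsilon_\alpha$.

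For any comparator $\mu$, the point $\mathrm{VaR}_\alpha(D)+\mathrm{VaR}_\alpha(\Xi)$ lies in $[0,2H]$. Round it up to the grid. Proposition 3, (2) and (9) then give
$$\nu+\Psi_I(\nu)\le\rho^\mu(D)+\varepsilon_\alpha+\eta t.$$
The accuracy is therefore $2\varepsilon_\alpha+\eta t$. The sample size and the event of Lemma 2 do not depend on $\alpha$ or $\lambda$. ∎

### B.5 Proof of Theorem 5

Again assume that $\varepsilon_\alpha\le H$. The algorithm must select a mixture of two policies without estimating their upper tails.

**Step 1 (Scale of the loss).** For the $i$th block, put $X_i=B_i-(1-\gamma^{T_i})m$. Then $|X_i|\le T_i$, and
$$D-m=\sum_{i\ge1}\gamma^{T_1+\dots+T_{i-1}}X_i.$$
The conditional mean of $X_i$ is nonnegative under every policy. It is zero under an optimal stationary risk-neutral policy $\mu^*$. By (11), $\mathbb ET_i^2\le2\sigma^2$. The martingale part of the sum thus has second moment at most $2\sigma^2/(1-\gamma^t)$, which gives
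$$\mathbb E^\mu\big((m-D)^+\big)^2\le576\,tH\qquad\text{for every }\mu.\tag{22}$$

Under $\mu^*$ and for $0\le\theta\le1/\sigma$, expanding the exponential and using (11) gives $\mathbb E[e^{\theta X_i}\mid\text{past}]\le e^{2\theta^2\sigma^2}$. Hence $\log\mathbb Ee^{\theta(D-m)}\le576\theta^2tH$. Taking $\theta=\sqrt{\ell/(576tH)}\le1/\sigma$ in (3) yields
$$\mathrm{CVaR}^{\mu^*}_\alpha(D)\le m+48\sqrt{tH\ell}.$$
We may therefore replace $\beta$ by $\min\{\beta,\ H,\ \hat m+2\varepsilon+48\sqrt{tH\ell}\}$ without changing the optimal value $\mathrm{OPT}$.

**Step 2 (Choosing a target).** Let $r$ range over the multiples of $\varepsilon/H$ from $0$ to the first one, $r_{\max}$, that is at least $H/\varepsilon$. Run Algorithm 2 with $h(z)=z^+/\tau-r(-z)^+$, and call its output $\Psi^r$.

Choose $\nu\in\mathcal G\cap[0,2H]$, $\mathsf L\in[0,2H]$ and $\mathsf U\ge0$ to minimize $\nu-\mathsf L+\tau\mathsf U$ subject to
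$$\nu+\mathsf U\le\beta+2\varepsilon_\alpha,\qquad\Psi^r(\nu)\le\mathsf U-r\mathsf L\quad\text{for all }r.$$
For each $\nu$ this is a linear program.

Every policy that is feasible for (5) supplies a feasible point. Choose $\nu$ as for the comparator in B.4, and take $\mathsf L=\mathbb E(\nu-D-\Xi)^+$ and $\mathsf U=\mathbb E(D+\Xi-\nu)^+/\tau$. Here we use that $\Xi$ does not depend on $r$. The objective at this point is $\mathbb E(D+\Xi)$. The chosen target therefore satisfies
$$\nu-\mathsf L+\tau\mathsf U\le\mathrm{OPT}+\varepsilon_\alpha,\qquad\mathsf U\le3H.$$

Let $\mu_r$ be the policy returned for $r$ at budget $\nu$. Put
$$\mathsf L_r=\mathbb E^{\mu_r}(\nu-D+\Xi')^+\in[0,3H],\qquad\mathsf U_r=\mathbb E^{\mu_r}(D-\Xi'-\nu)^+/\tau.$$
By Proposition 3,
$$\mathsf U_r-\mathsf U\le r(\mathsf L_r-\mathsf L).\tag{23}$$
In particular, $\mathsf U_0\le\mathsf U$ and $\mathsf L_{r_{\max}}\ge\mathsf L-3\varepsilon$.

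**Step 3 (Estimating the lower part).** The number $\mathsf L_r$ is within $11\varepsilon$ of $\mathbb E^{\mu_r}(\nu-D)^+$. Since $\nu\le\beta+2\varepsilon_\alpha$, Step 1 shows that $(\nu-D)^+$ has second moment $O(tH(1+\ell)+\varepsilon_\alpha^2)$.

If $tH(1+\ell)\le\varepsilon_\alpha^2$, the estimate $\hat{\mathsf L}_r=0$ has error $O(\varepsilon_\alpha)$. Otherwise, use the median of means of $\tilde O(tH(1+\ell)/\varepsilon_\alpha^2)$ fresh rollouts of length $\lceil H\log(H/\varepsilon)\rceil$.

We need only $O(\log(H/\varepsilon))$ such estimates, so the additional sample size is as stated. With probability at least $1-\delta$, all of them satisfy $|\hat{\mathsf L}_r-\mathsf L_r|\le c_3\varepsilon_\alpha$, for an absolute constant $c_3$.

**Step 4 (Mixing).** Put $\mathsf L'=\mathsf L-(c_3+1)\varepsilon_\alpha$, so that $\hat{\mathsf L}_{r_{\max}}\ge\mathsf L'$. If $\hat{\mathsf L}_0\ge\mathsf L'$, return $\mu_0$. Otherwise, use bisection to find adjacent $r<r'$ with $\hat{\mathsf L}_r<\mathsf L'\le\hat{\mathsf L}_{r'}$. Return the mixture of $\mu_r$ and $\mu_{r'}$, chosen at time zero, whose estimated value is $\mathsf L'$.

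In both cases the output satisfies $\mathsf L_{\rm out}\ge\mathsf L-O(\varepsilon_\alpha)$. In the first case $\mathsf U_{\rm out}\le\mathsf U$. In the second, $\mathsf L_{\rm out}\le\mathsf L$, so averaging (23) gives
$$\mathsf U_{\rm out}-\mathsf U\le r(\mathsf L_{\rm out}-\mathsf L)+3H(r'-r)\le3\varepsilon.$$
A mixture of small perturbations is small. Therefore
$$\mathrm{CVaR}_\alpha(D)\le\nu+\mathsf U_{\rm out}+\varepsilon_\alpha\le\beta+O(\varepsilon_\alpha),$$
$$\mathbb ED\le\nu-\mathsf L_{\rm out}+\tau\mathsf U_{\rm out}+11\varepsilon\le\mathrm{OPT}+O(\varepsilon_\alpha).$$
Replacing $\delta$ by $\delta/2$ completes the proof. ∎

## C Technical Details of the Lower Bounds

**Step 1 (The instances).** Let $u=(t-1)/2$, so that $u\ge\max\{2,2t/5\}$. The states are $x^0$, two states $y_0$ and $y_1$, and $S'=S-3$ *contexts*.

- From $x^0$, the process moves to a uniformly random context.
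- In context $i$ under action $a$, it stays with probability $1-1/u$. When it exits, it moves to $y_1$ with probability $p_{ia}$ and to $y_0$ otherwise.
- From $y_0$ or $y_1$, it moves to $x^0$ with probability $1/u$ and otherwise stays.

The cost is $1$ in $y_1$ and $0$ elsewhere. Assumption (A2) holds because $1+2u=t$. Each context has an independent, uniformly random hidden action $a_i$. We set $p_{ia_i}=p'$, and $p_{ia}=p>p'$ for all other actions.

Give each pair $(i,a)$ a tape of independent Bernoulli$(p_{ia})$ entries. A simulator call at $(i,a)$ reveals the next entry with probability $1/u$. Otherwise it carries no information about the hidden actions. Let $q\ge0$ be an integer such that the laws of $q$ entries under $p$ and under $p'$ are within $1/16$ in total variation.

**Step 2 (Hidden actions cannot be guessed).** Suppose a procedure sees at most $S'A(q+1)/256$ entries in expectation. We claim that it guesses $a_i$ incorrectly with probability at least $1/4$ when $i$ is then chosen uniformly.

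By Markov's inequality, it has seen more than $A(q+1)/16$ entries from context $i$ with probability at most $1/16$. Fix $i$ and the other hidden actions. Let $E_a$ be the event that one of the following occurs:

- entry $q+1$ of tape $(i,a)$ is among the first $A(q+1)/16$ entries seen from context $i$;
- at most $q$ entries of that tape are seen, and the guess is $a$.

At most $1+A/16$ of the events $E_a$ occur together. Each $E_a$ depends on tape $(i,a)$ only through its first $q$ entries. Its probability when $a_i=a$ is therefore within $1/16$ of its probability when all tapes of context $i$ have parameter $p$. Averaging over $a$ and $i$, the probability of a correct guess is at most $1/A+3/16\le3/4$.

**Step 3 (Mistakes of the returned policy).** Let $v=\lfloor H/(8t)\rfloor\ge H/(16t)$. Suppose that a learner makes $N$ calls, where
$$N/u+v\le S'A(q+1)/256.\tag{24}$$
Execute the returned policy. Call one of its first $v$ context visits a *mistake* if it exits with a non-hidden action and enters $\{y_0,y_1\}$ by time $H$.

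Before each of these visits, execution has revealed at most $v$ further entries. The next context is uniform, and waiting there reveals nothing. By Step 2, the exit action is wrong with probability at least $1/4$. The entry time exceeds $H$ with probability at most $vt/H\le1/8$. So each visit is a mistake with probability at least $1/8$.

Consequently, with probability at least $1/16>0.05$ over the instance and the learner, the returned policy makes at least $v/16$ mistakes in expectation. We now choose $p$ and $p'$ so that every such policy fails. A successful learner must then violate (24).

**Step 4 (Part (i)).** Take $\beta=H$, $p=1/2$ and $p'=1/2-\xi$, where $\xi=6000\varepsilon/H$. By Pinsker's inequality, we may take $q=\lfloor1/(512\xi^2)\rfloor$.

The entry and exit times of the visits do not depend on the actions. A stay in $y_1$ has expected discounted cost at least $1/(1/H+1/u)\ge u/2$, and $\gamma^H\ge1/4$. Thus $v/16$ mistakes raise the expected loss above the optimum by at least
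$$\frac v{16}\cdot\frac\xi4\cdot\frac u2\ge\frac{\xi H}{5120}>\varepsilon.$$
The negation of (24), together with $uv\le H$, gives part (i).

**Step 5 (Part (ii)).** Take $\beta=0$, $p'=0$ and $p=32\tau e^{85\varepsilon/t}/v$, with $q=\lfloor1/(16p)\rfloor$. The policy that always plays the hidden actions has $D=0$. For $c\le1/170$, the hypotheses give
$$\tau e^{85\varepsilon/t}\le\sqrt\tau\le e^{-85},$$
so $pv\le1$.

Let $E$ be the event that one of the first $v$ visits leads to $y_1$ by time $H$. Its probability is $p$ times the expected number of mistakes up to and including the first entry into $y_1$. Hence
$$\mathbb P(E)\ge p\big(v/16-v\,\mathbb P(E)\big),$$
which gives $\mathbb P(E)\ge pv/32$.

Let $k=\lfloor16\varepsilon\rfloor+1$, so that $k\le17\varepsilon\le H$. After entering $y_1$, the process spends at least $k$ steps there with probability at least $e^{-2k/u}\ge e^{-85\varepsilon/t}$. Therefore, with probability at least $\tau$,
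$$D\ge k\gamma^{2H}\ge k/16>\varepsilon.$$
The CVaR of the policy thus exceeds $\varepsilon$, while the optimal CVaR is zero.

The negation of (24) now reads
$$\frac Nu+v>\frac{S'Av}{2^{17}\,\tau e^{85\varepsilon/t}}.$$
The right side is at least $2v$, and $uv\ge H/40$. This proves part (ii), both for (5) and for unconstrained CVaR minimization. ∎
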